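\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\I{{\mathbb I}}\def\R{{\mathbb R}}\def\Ob{{\mathbb O}}
\def\E{{\mathcal E}}\def\D{{\mathcal D}}\def\W{{\mathcal W}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{\bf A Robust Classification-autoencoder with\\
Polylogarithmic Compression Dimension in Any Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how many latent coordinates a continuous autoencoder needs in order
to handle every adversary of every sample. Suppose that the classes are covered
by $N$ balls of radius $\rho$ around labelled samples, in an arbitrary norm.
Let $\epsilon$ be the attack radius and let $r>\epsilon+\rho$. We prove that
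there is a classification-autoencoder with $O((\log N\log\log N)^2)$ latent
coordinates, independently of the input dimension, which recovers every
adversary within $3r$, always lists its correct label, lists only classes
within $3r$, and rejects every input at distance at least $r$ from the data.
In the $L_\infty$ norm the recovery error is at most $2r$. The constants $3$
and $2$ are optimal: with smaller constants, some data sets require a number of
coordinates polynomial in $N$. The exponent $2$ of $\log N$ is also optimal in
the worst case, for $L_\infty$ recovery with a constant between $2$ and $3$ and
for lists with a constant between $3$ and $5$. The main tool is a continuous
version of Maurey's sampling lemma. The sizes and Lipschitz constants of the
networks are not bounded.

\vskip10pt\noindent
{\bf Keywords.} Classification-autoencoder, list classifier, adversary sample,
dimension reduction, manifold width, metric entropy.
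\end{abstract}

\section{Introduction}

An autoencoder compresses an input to a few real numbers and recovers it from
them. Yu and Gao~\cite{YG} turned this into a defense against outliers and
adversaries. Their classification-autoencoder (CAE) accepts a label only when
the recovered image resembles the input. Their list classifier returns several
labels, with the aim of being {\em lossless}, that is, of never omitting the
correct one.

Their existence theorem gives a CAE with any number $m\ge1$ of latent
coordinates, provided that it may fail on a set of small volume. This says
little about adversaries, who can move a sample into the exceptional set.
If no exceptions are allowed, then $m$ cannot be arbitrary, because a deep
neural network (DNN) is continuous and the Borsuk--Ulam theorem applies to it.

To state the question, let $\I=[0,1]$ and let $\Ob\subset\I^n$ be the objects to
be classified. The set $\Ob$ is expected to be small, and we measure it by the
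number $N$ of small balls that cover it. For $d$-dimensional data and balls of
radius $\rho$, $\log N$ is about $d\log(1/\rho)$. The adversaries of $\Ob$,
however, fill an $n$-dimensional union of overlapping balls. Can this union be
compressed continuously to a dimension polynomial in $\log N$, with an error
comparable to the attack radius?

In the Euclidean norm the Johnson--Lindenstrauss lemma~\cite{JL} gives a
positive answer~\cite{CDPW}. That lemma fails in the $L_\infty$ norm, which is
the one used for adversarial training in~\cite{YG}. For general norms and a
constant relative error, the best bounds that we know of are powers of $N$.

\subsection{Contribution}

We answer the question positively for every norm. Theorem~\ref{th-cae} gives a
CAE with $O((\log N\log\log N)^2)$ latent coordinates which recovers all
adversaries, gives lossless lists, and rejects all distant inputs.

Theorem~\ref{th-opt} locates the accuracy at which such compression becomes
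possible. Take $N$ samples and attack radius $\epsilon$. We ask either for
recovery within $c\epsilon$, or for a list which contains all samples within
$\epsilon$ of the input and none beyond $c\epsilon$. For fixed $c$, the number
of latent coordinates needed for the worst data set is as follows.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & Recovery, $L_\infty$ & Recovery, worst norm & List, $L_\infty$ or worst norm\\\hline
$1<c<2$ & $\Theta(N)$ & $\Theta(N)$ & $\Theta(N)$\\
$2<c<3$ & $(\log N)^{2+o(1)}$ & $\Theta(\sqrt N)$ & $\Theta(N)$\\
$3<c<5$ & $\le(\log N)^{2+o(1)}$ & $\le(\log N)^{2+o(1)}$ & $(\log N)^{2+o(1)}$\\\hline
\end{tabular}
\end{center}

The polylogarithmic bounds come from a result on matrices,
Theorem~\ref{th-maurey}. At constant $L_\infty$ accuracy, Maurey's sampling
argument describes each point in the convex hull of $M$ points of $[-1,1]^N$ by
$O(\log N\log M)$ bits. We show that nearly the same number of real parameters
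suffices when they must depend continuously on the point. As a consequence,
manifold widths are bounded by entropy numbers in every Banach space, with the
optimal constant $3$ and a nearly quadratic change of index
(Corollary~\ref{cor-width}).

\subsection{Related work}

Topological obstructions to autoencoding were studied in~\cite{Bat}. Kvalheim
and Sontag~\cite{KS} showed that a manifold can be autoencoded at its own
dimension outside a set of small measure, and that this set cannot be removed in
general. We allow no exceptional set and assume no manifold structure.

The best uniform error of a continuous autoencoder is the manifold width
of~\cite{DHM}. Cohen, DeVore, Petrova and Wojtaszczyk~\cite{CDPW} proved that a
compact subset of Hilbert space covered by $2^k$ balls of radius $r$ is
recovered within $3r$ from $26k$ coordinates. In general Banach spaces their
bounds lose a power of $k$ in the error, and they ask for the best comparison.
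Their maps have bounded Lipschitz constants, whereas we treat the continuous
version of their question. The sparse covers of Awerbuch and Peleg~\cite{AP}
give error $cr$ with $O(c\,N^{O(1/c)})$ coordinates. For bi-Lipschitz embeddings
of $N$-point metric spaces with distortion $c$, dimension $N^{\Omega(1/c)}$ is
necessary~\cite{Mat}.

The closest result to Theorem~\ref{th-maurey} is due to Frick, Hosseini,
Myzelev, Narnapatti and Vasileuski~\cite{Fr}. Using Morse theory, they bound the
$\mathbb Z_2$-index of the sign complex of an $N\times M$ matrix by
$O(\log N\log M)$. We take from them the idea of smoothing both sides of the
matrix, at the cost of one logarithm each. An index bound separates antipodal
pairs, while an encoder has to separate all distant pairs.
Theorem~\ref{th-maurey} does this, and it implies their bound up to the square
of an iterated logarithm. Bounds of the same product form for list
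replicability are conjectured in~\cite{Bl} and studied in~\cite{Zh}. The task
there is to output one accurate hypothesis, while we must estimate the values of
all rows of the matrix.

\vskip10pt
Section~\ref{sec-s} describes the robust CAE and proves its existence.
Section~\ref{sec-o} proves the optimality results, and Section~\ref{sec-c}
concludes. The proof of Theorem~\ref{th-maurey} is in Appendix A.

\section{Structure and existence of the robust CAE}\label{sec-s}

We write $\Delta_M$ for the probability vectors in $\R^M$, $t_+=\max(t,0)$ and
$\clip(t)=\min(t_+,1)$. Logarithms are natural unless a base is shown, and $C$
denotes absolute constants.

\subsection{The main idea}

Let $x_1,\dots,x_N$ be the centers of the covering balls. An input $z$ near the
data determines continuously a vector $p\in\Delta_N$ supported on the centers
near $z$. Let $A$ be the $0/1$ matrix recording which centers are near each
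other. Then $(Ap)_u=1$ if $x_u$ is near $z$, and $(Ap)_u=0$ if $x_u$ is far from
$z$. It is therefore enough to transmit $Ap$ with error $1/4$ in each entry.
The norm and the input dimension play no part in this problem.

\subsection{The open-world list classification algorithm}

Fix a norm on $\R^n$ and nonempty classes $S_0,\dots,S_o\subset\I^n$, which may
overlap. Put $\Ob=\bigcup_lS_l$. A {\em labelled $\rho$-net} of size $N$
consists of points $x_v\in S_{l_v}$, $v=1,\dots,N$, such that for each $l$,
every point of $S_l$ is within $\rho$ of some $x_v$ with $l_v=l$. Repetitions
are allowed. A finite data set is a labelled $0$-net of itself.

The CAE consists of an encoder $\E:\I^n\to\R^m$, a decoder $\D:\R^m\to\I^n$ and
label weights $\W_l:\R^m\to\R$. It treats an input $z$ as follows.
\begin{description}
\item[S1] Compute $y=\E(z)$ and the list $\Lambda(z)=\{l\mid\W_l(y)>0\}$.
\item[S2] If $\Lambda(z)=\emptyset$, declare $z$ an outlier.
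\item[S3] Otherwise output $\Lambda(z)$ and the image $\D(y)$.
\end{description}
Every output depends on $z$ only through its code $y$.

\subsection{Continuous compression of a convex hull}

\begin{theorem}\label{th-maurey}
Let $A\in[-1,1]^{N\times M}$ with $N,M\ge2$, let $0<\eta\le1$, and put
$L=\eta^{-2}\log(2N)\log(2M)$. There exist $m\le CL\log^2(2L)$ and continuous
maps $a:\Delta_M\to\R^m$ and $b:\R^m\to\Delta_M$ such that
$$\|A\,b(a(p))-Ap\|_\infty\le\eta\qquad\hbox{for all }p\in\Delta_M.$$
\end{theorem}

\begin{proof}[Idea of the proof]
We construct a continuous map $T:\Delta_M\to\Delta_M$ which increases entropy
and changes $Ap$ only slightly. Replacing $p$ by a small sample from $p$ changes
$T(p)$ very little. It follows that each application of $T$ shrinks the scale at
which the image can be covered by a constant factor, while the logarithm of the
covering number grows only additively. After $O(\log 2L)$ applications the scale
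is so fine that a classical clustering argument provides the code. The complete
proof is in Appendix A.
\end{proof}

\begin{lemma}\label{l-core}
Let $x_1,\dots,x_N$, $N\ge3$, be points of a normed space, and let $U$ be the
union of the open balls of radius $r$ around them. There exist
$m\le C(\log N\log\log N)^2$ and continuous maps $e:U\to\R^m$,
$w:\R^m\to[0,1]^N$ and $D:\R^m\to\mathrm{conv}\{x_1,\dots,x_N\}$ such that, for
all $z\in U$ and all $u$,
\begin{equation}\label{eq-w}
w_u(e(z))=1\ \hbox{ if }\|z-x_u\|<r,\qquad
w_u(e(z))=0\ \hbox{ if }\|z-x_u\|\ge3r,
\end{equation}
and $\|D(e(z))-z\|\le3r$.
\end{lemma}

\begin{proof}
For $z\in U$, let $p(z)\in\Delta_N$ have entries proportional to
$(r-\|z-x_v\|)_+$. Let $A_{uv}=1$ if $\|x_u-x_v\|<2r$ and $A_{uv}=0$ otherwise.
Take $a,b$ from Theorem~\ref{th-maurey} with $\eta=1/4$, and define
$$e(z)=a(p(z)),\qquad w_u(y)=\clip\big(2(Ab(y))_u-1/2\big).$$
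If $\|z-x_u\|<r$, then $A_{uv}=1$ whenever $p_v(z)>0$. Hence $(Ap(z))_u=1$ and
$(Ab(e(z)))_u\ge3/4$. If $\|z-x_u\|\ge3r$, then $A_{uv}=0$ whenever $p_v(z)>0$,
and hence $(Ab(e(z)))_u\le1/4$. This proves \eqref{eq-w}.

With $s=\sum_uw_u(y)$, put
$$D(y)=\frac{\sum_uw_u(y)x_u+(1-s)_+\,x_1}{\max(1,s)}.$$
For $y=e(z)$ we have $s\ge1$, so $D(y)$ is a convex combination of points
within $3r$ of $z$.
\end{proof}

\subsection{Existence of the robust CAE}

\begin{theorem}\label{th-cae}
Fix any norm on $\R^n$. Suppose that $S_0,\dots,S_o\subset\I^n$ have a labelled
$\rho$-net of size $N\ge3$. Let $\epsilon>0$ and $r>\epsilon+\rho$. Then there
exist $m\le C(\log N\log\log N)^2$ and ReLU networks $\E,\D,\W_0,\dots,\W_o$
such that the following hold for every $z\in\I^n$ and every label $l$.
\begin{description}
\item[1.] If $\dist(z,S_l)\le\epsilon$, then $l\in\Lambda(z)$.
\item[2.] If $\dist(z,S_l)\ge3r$, then $l\notin\Lambda(z)$. If
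$\dist(z,\Ob)\ge r$, then $\Lambda(z)=\emptyset$.
\item[3.] If $\Lambda(z)\ne\emptyset$, then $\|\D(\E(z))-z\|\le3r$. For the
$L_\infty$ norm the bound is $2r$.
\end{description}
\end{theorem}

\begin{proof}
Choose $r_0=\epsilon+\rho<r_1<r_2<r$ and put $d(z)=\min_v\|z-x_v\|$. Apply
Lemma~\ref{l-core} with radius $r_2$. Restrict $e$ to the compact set
$K=\{z\in\I^n\mid d(z)\le r_1\}$ and extend it to $\I^n$ by Tietze's theorem.
Define
$$E(z)=\Big(e(z),\ \clip\frac{r_1-d(z)}{r_1-r_0}\Big),\qquad
W_l(y,\gamma)=\min\Big(\gamma,\max_{v:\,l_v=l}w_v(y)\Big)-\frac12.$$
If $\dist(z,S_l)\le\epsilon$, some $x_v$ with $l_v=l$ is within $r_0$ of $z$, so
$W_l(E(z))=1/2$. If $z\notin K$, the last coordinate of $E(z)$ vanishes, so
$W_l(E(z))=-1/2$ for all $l$. This includes the case $\dist(z,\Ob)\ge r$. If
$z\in K$ and $\dist(z,S_l)\ge3r$, then $W_l(E(z))=-1/2$ by \eqref{eq-w}. On $K$,
the decoder $D$ of the lemma has error at most $3r_2$.

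For the $L_\infty$ norm, use instead the decoder with coordinates
$$D_i(y)=\clip\Big(\tfrac12\max_u\big(x_{u,i}-1+w_u(y)\big)
+\tfrac12\min_u\big(x_{u,i}+1-w_u(y)\big)\Big).$$
Let $z\in K$ and $y=e(z)$. In the maximum, a term with $w_u=0$ is at most
$0\le z_i$, and a term with $w_u>0$ is at most $z_i+3r_2$. Some $u$ has $w_u=1$
and $\|x_u-z\|_\infty<r_2$. So the maximum lies in $[z_i-r_2,z_i+3r_2]$. In the
same way the minimum lies in $[z_i-3r_2,z_i+r_2]$. Therefore
$|D_i(y)-z_i|\le2r_2$.

All the required inequalities hold with uniform positive margins. By universal
approximation, replace $D$ and the $W_l$ by ReLU networks that are uniformly
close to them on a compact neighborhood of $E(\I^n)$, and clip the output of the
decoder to $\I^n$. Then replace $E$ by a sufficiently close ReLU network. The
three properties are preserved.
\end{proof}

\begin{remark}
If the classes are at distance at least $\epsilon+3r$ from each other, then the
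list of every adversary consists of its correct label alone. Adversaries of
different classes then have disjoint sets of codes, as in~\cite{YG}. Without any
separation, the list is still lossless and contains only nearby classes.
\end{remark}

For a compact subset $K$ of a Banach space $X$, the entropy number
$\varepsilon_k(K)$ is the infimum of the radii with which $2^k$ balls cover $K$.
The manifold width $\delta_m(K)$ is the infimum of $\sup_{z\in K}\|D(e(z))-z\|$
over continuous $e:K\to\R^m$ and $D:\R^m\to X$. Applying Lemma~\ref{l-core} with
any $r>\varepsilon_k(K)$ gives the following.

\begin{cor}\label{cor-width}
For every compact subset $K$ of a Banach space and every $k\ge2$, we have
$\delta_m(K)\le3\,\varepsilon_k(K)$ whenever $m\ge Ck^2\log^2k$.
\end{cor}

\section{Optimality of the compression dimension}\label{sec-o}

Let $S\subset\I^n$ be finite and
$S^\epsilon=\{z\in\I^n\mid\dist(z,S)\le\epsilon\}$. Let $E:\I^n\to\R^m$ be
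continuous. We call $E$ {\em $c$-decodable} if some map $D:\R^m\to\R^n$ satisfies
$\|D(E(z))-z\|\le c\epsilon$ on $S^\epsilon$. We call $E$ {\em $c$-listable} if
some map $\Lambda$ from $\R^m$ to subsets of $S$ satisfies
$$\{x\in S\mid\|x-z\|\le\epsilon\}\subset\Lambda(E(z))\subset
\{x\in S\mid\|x-z\|\le c\epsilon\}\qquad(z\in\I^n).$$
No regularity is required of $D$ or $\Lambda$.

Let $\mu(N,c)$ be the least $m\ge1$ such that a $c$-decodable encoder exists for
every $n$, every norm, every $\epsilon>0$ and every $S$ with $|S|\le N$. Define
$\mu_\infty(N,c)$ in the same way for the $L_\infty$ norm only, and
$\mu_{\rm list}(N,c)$ for $c$-listable encoders and all norms.

\begin{theorem}\label{th-opt}
Let $N\ge64$, $m_-=(\log_2N)^2/144$ and $m_+=C(\log N\log\log N)^2$.
\begin{description}
\item[1.] If $1<c<2$, then
$\lfloor N/2\rfloor\le\mu_\infty(N,c)\le\mu(N,c)\le N$.
\item[2.] If $2<c<3$, then $m_-\le\mu_\infty(N,c)\le m_+$ and
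$\sqrt{(3-c)N/8}-2<\mu(N,c)\le4\sqrt N$.
\item[3.] If $c>3$, then $\mu(N,c)\le m_+$ and $\mu_{\rm list}(N,c)\le m_+$.
\item[4.] If $1<c<3$, then $\lfloor N/2\rfloor\le\mu_{\rm list}(N,c)\le N$.
If $3<c<5$, then $\mu_{\rm list}(N,c)\ge m_-$. Both lower bounds already hold
in the $L_\infty$ norm.
\end{description}
\end{theorem}

The next three subsections prove this theorem.

\subsection{Upper bounds}

The bound $N$ is given by the encoder $z\mapsto(\|z-x\|)_{x\in S}$. The bounds
$m_+$ follow from Theorem~\ref{th-cae}, with each point of $S$ as a class,
$\rho=0$, and $r=c\epsilon/3$ or $r=c\epsilon/2$. For the bound $4\sqrt N$ we use
a standard lemma. A vector is {\em $k$-sparse} if it has at most $k$ nonzero
entries.

\begin{lemma}\label{l-sparse}
For all $J,k\ge1$ there exist a linear map $V:\R^J\to\R^{2k}$ and a continuous
map $V':\R^{2k}\to\Delta_J$ such that $V'(Vg)=g$ for all $k$-sparse
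$g\in\Delta_J$.
\end{lemma}

\begin{proof}
Let $V$ be a Vandermonde matrix with distinct nodes. Any set of at most $2k$
columns is independent, so $V$ is injective on the compact set of $k$-sparse
vectors in $\Delta_J$. Extend its continuous inverse by Tietze's theorem and
compose with the nearest point projection onto $\Delta_J$.
\end{proof}

Let $c>2$ and $r=c\epsilon/2$. We group the points of $S$ greedily, in the manner
of the face removal argument in~\cite[Theorem 1.16]{ABHK}. While some
$z^*\in\I^n$ is at distance less than $r$ from more than $\sqrt N$ ungrouped
points, make these points a group with center $z^*$. This happens at most
$\sqrt N$ times. Each remaining point forms a group with itself as center.

For $z\in S^\epsilon$, take $p(z)$ as in Lemma~\ref{l-core} and add its entries
within each group. The resulting vector $g(z)$ has at most $2\sqrt N$ nonzero
entries, and the center of each group with a nonzero entry is within
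$2r=c\epsilon$ of $z$. By Lemma~\ref{l-sparse}, any continuous extension of
$z\mapsto Vg(z)$ to $\I^n$ is a $c$-decodable encoder with at most $4\sqrt N$
coordinates.

\subsection{Lower bounds in the $L_\infty$ norm}

Let $\Sigma$ be a centrally symmetric triangulation of the sphere of dimension
$d-1$. Let $\chi$ assign one of at most $N$ symbols to each vertex. Form a graph
on the symbols that are used, joining two of them if they occur on a common
simplex.

\begin{lemma}\label{l-BU}
Let $g\in\{1,2\}$, and suppose that $\chi(\tau)$ and $\chi(-\tau)$ are at graph
distance at least $g$ for every simplex $\tau$. Then there is a set
$S\subset\I^n$, $|S|\le N$, with the following property for $\epsilon=1/6$ and
the $L_\infty$ norm. No continuous encoder with $m<d$ is $c$-decodable with
$c<g+1$, or $c$-listable with $c<2g+1$.
\end{lemma}

\begin{proof}
Index the coordinates by the nonempty simplices $\tau$. Let $d_\tau(v)$ be the
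minimum of $g$ and the graph distance from the symbol $v$ to $\chi(\tau)$.
Define points $x_v,z_\sigma\in\I^n$ by
$$x_v(\tau)=(2d_\tau(v)+1)\epsilon,\qquad
z_\sigma(\tau)=\begin{cases}0,&\sigma\subset\tau,\\
\big(2\min_{v\in\chi(\sigma)}d_\tau(v)+2\big)\epsilon,&\hbox{otherwise.}
\end{cases}$$
The values of $d_\tau$ on $\chi(\sigma)$ differ by at most $1$. Hence
$\|x_v-z_\sigma\|_\infty=\epsilon$ for $v\in\chi(\sigma)$. Let $S=\{x_v\}$.

Let $Z:\Sigma\to\I^n$ send the barycenter of each $\sigma$ to $z_\sigma$ and be
affine on the simplices of the barycentric subdivision. If $\omega$ lies in the
simplex of a chain $\sigma_1\subset\dots\subset\sigma_j=\tau$, then by convexity
$Z(\omega)$ is within $\epsilon$ of $x_v$ for any $v\in\chi(\sigma_1)$. So $Z$
maps into $S^\epsilon$. The coordinate $\tau$ of $Z(\omega)$ is $0$, and by the
hypothesis that of $Z(-\omega)$ is $(2g+2)\epsilon$.

If $m<d$, the Borsuk--Ulam theorem gives $\omega$ with
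$E(Z(\omega))=E(Z(-\omega))$. Any decoder has error at least $(g+1)\epsilon$ at
one of these two inputs. Their common list must contain $x_v$, which is at
distance at least $(2g+1)\epsilon$ from $Z(-\omega)$.
\end{proof}

For the boundary of the $d$-dimensional cross-polytope, with distinct symbols on
its $2d$ vertices, we may take $g=1$. This gives both bounds
$\lfloor N/2\rfloor$.

To obtain $g=2$, let $P$ be a centrally symmetric $d$-polytope with $f_0$
vertices and $f$ facets. Let $\Sigma$ be the barycentric subdivision of its
boundary, whose vertices are the nonempty proper faces $G$ of $P$. Choose a
vertex $v(G)\in G$ and a facet $F(G)\supset G$, with $v(-G)=-v(G)$ and
$F(-G)=-F(G)$. Put
$$\chi(G)=(v(G),F(G),\dim G).$$
There are at most $df_0f$ symbols. Faces on a common simplex of $\Sigma$ are
nested. So if the symbols $(v,F,i)$ and $(v',F',i')$ are equal or adjacent and
$i\le i'$, then $v\in F'$.

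Suppose that $\chi(\tau)$ and $\chi(-\tau)$ are at distance at most $1$. Then
some $(v,F,i)\in\chi(\tau)$ is equal or adjacent both to a symbol
$(v',F',i')\in\chi(\tau)$ and to $(-v',-F',i')$. If $i\le i'$, then
$v\in F'\cap(-F')$. If $i>i'$, then $v'\in F\cap(-F)$. Both are impossible,
because opposite facets are disjoint. Thus we may take $g=2$.

We apply this to the Hanner polytopes which show that the
Figiel--Lindenstrauss--Milman inequality is sharp~\cite{FLM,Fr}. Let
$P_0=[-1,1]$, and let $P_{j+1}$ be the free sum of two copies of $P_j\times P_j$.
One step changes $(d,f_0,f)$ to $(4d,2f_0^2,4f^2)$. Hence $P_j$ has $d=4^j$,
$2f_0=4^{\sqrt d}$ and $4f=8^{\sqrt d}$, so that $df_0f\le64^{\sqrt d}$. The
largest $j$ with $64^{2^j}\le N$ has $d>(\log_2N)^2/144$. This gives both
bounds $m_-$.

\begin{remark}
The small triangulations of projective space in~\cite{AAK} can also be used in
Lemma~\ref{l-BU}, at the loss of a power of $\log\log N$. By the proof of
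Theorem~\ref{th-cae}, the bound $m_-$ shows that Theorem~\ref{th-maurey} is
optimal up to the factor $\log^2(2L)$ when $M=N$ and $\eta=1/4$.
\end{remark}

\subsection{The lower bound for general norms}

We use the generalized van Kampen--Flores theorem~\cite{Sar,BFZ} in the following
form. {\em Let $k$ be prime, $m\ge1$ and $N\ge(k-1)(m+2)+1$. For every continuous
map from the simplex with $N$ vertices to $\R^m$, there are $k$ pairwise disjoint
faces of dimension at most $m$ whose images have a common point.} By Tietze's
theorem, the map need only be defined on the $m$-skeleton.

Let $2<c<3$ and suppose that $N\ge8(m+2)^2/(3-c)$. By Bertrand's postulate there
is a prime $k$ with $4(m+2)\le(3-c)k\le8(m+2)$, and the theorem applies to it.

Take a coordinate for each $v\in\{1,\dots,N\}$, and a further coordinate for each
nonempty $\sigma\subset\{1,\dots,N\}$ with $|\sigma|\le m+1$. Denote the
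corresponding unit vectors by $x_v$ and $z_\sigma$. Define
$$\Phi=\{\phi\in[0,3]^n\mid|\phi(v)-\phi(\sigma)|\le1\hbox{ whenever }v\in\sigma\},
\qquad\|x\|=\max_{\phi\in\Phi}|\langle\phi,x\rangle|.$$
This is a norm since $[0,1]^n\subset\Phi$, and $\|x_v-z_\sigma\|\le1$ for
$v\in\sigma$. Let $S=\{x_v\}$ and $\epsilon=1$. As in Lemma~\ref{l-BU}, the points
$z_\sigma$ define a map $Z$ from the $m$-skeleton to $S^\epsilon$.

Let $E:\I^n\to\R^m$ be continuous. Applying the theorem to $E\circ Z$, we obtain
disjoint faces $\tau_1,\dots,\tau_k$ and points $z_1,\dots,z_k\in S^\epsilon$
with the same code, where $z_j$ is a convex combination of the $z_\sigma$ with
$\sigma\subset\tau_j$. Put
$$\phi_j(v)=\begin{cases}2,&v\in\tau_j,\\0,&\hbox{otherwise,}\end{cases}\qquad
\phi_j(\sigma)=\begin{cases}3,&\sigma\subset\tau_j,\\
0,&\sigma\cap\tau_j=\emptyset,\\1,&\hbox{otherwise.}\end{cases}$$
Then $\phi_j\in\Phi$ and $\langle\phi_j,z_j\rangle=3$. Since the $\tau_j$ are
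disjoint, each entry of $\bar\phi=\frac1k\sum_j\phi_j$ is at most
$\theta=(m+2)/k$. In particular $\bar\phi/\theta\in\Phi$.

If $E$ were $c$-decodable, some $y$ would be within $c$ of every $z_j$. Then
$\langle\phi_j,y\rangle\ge3-c$ for all $j$, and
$$3-c\le\langle\bar\phi,y\rangle
=\langle\bar\phi,z_1\rangle+\langle\bar\phi,y-z_1\rangle
\le\theta+\theta c<4\theta\le3-c.$$
This contradiction gives $\mu(N,c)>\sqrt{(3-c)N/8}-2$ and completes the proof of
Theorem~\ref{th-opt}.\qed

\begin{remark}
Taking $K=S^\epsilon$ in this example shows that the constant in
Corollary~\ref{cor-width} is optimal. With any constant less than $3$, the number
$m$ would have to grow exponentially in the index of the entropy number.
\end{remark}

\section{Conclusion}\label{sec-c}

For data covered by $N$ small balls in any norm, a CAE can recover all
adversaries and give lossless lists from $(\log N)^{2+o(1)}$ latent coordinates.
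In the worst case, polylogarithmic compression begins at relative error $2$ for
$L_\infty$ recovery, and at $3$ for recovery in general norms and for lists.

These are existence results. We do not bound the size or the Lipschitz constant
of the networks, and we do not address training. The lower bounds use specially
constructed data in large input dimension. We have not determined whether the
factor $(\log\log N)^2$ is needed, nor the best exponent of $\log N$ for recovery
with $c>3$ or for lists with $c\ge5$.

\begin{thebibliography}{99}
\bibitem{AAK} K. Adiprasito, S. Avvakumov, R. Karasev. A Subexponential Size
Triangulation of $\mathbb RP^n$. {\em Combinatorica}, 42, 2022.
\bibitem{ABHK} S. Avvakumov, A. Balitskiy, A. Hubard, R. Karasev. Systolic
Inequalities for the Number of Vertices. arXiv:2106.10429.
\bibitem{AP} B. Awerbuch, D. Peleg. Sparse Partitions. {\em Proc. FOCS}, 1990.
\bibitem{Bat} J. Batson, C.G. Haaf, Y. Kahn, D.A. Roberts. Topological
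Obstructions to Autoencoding. arXiv:2102.08380.
\bibitem{BFZ} P.V.M. Blagojevi\'c, F. Frick, G.M. Ziegler. Tverberg Plus
Constraints. {\em Bull. London Math. Soc.}, 46, 2014.
\bibitem{Bl} A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Sign-Rank,
Index, and List Replicability: Connections and Separations. arXiv:2606.18236.
\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal Stable
Nonlinear Approximation. arXiv:2009.09907.
\bibitem{DHM} R. DeVore, R. Howard, C. Micchelli. Optimal Nonlinear
Approximation. {\em Manuscripta Math.}, 63, 1989.
\bibitem{DO} A. Douady, J. Oesterl\'e. Dimension de Hausdorff des Attracteurs.
{\em C. R. Acad. Sci. Paris}, 290, 1980.
\bibitem{DPS} M. Dud\'ik, S.J. Phillips, R.E. Schapire. Maximum Entropy Density
Estimation with Generalized Regularization and an Application to Species
Distribution Modeling. {\em JMLR}, 8, 2007.
\bibitem{FLM} T. Figiel, J. Lindenstrauss, V.D. Milman. The Dimension of Almost
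Spherical Sections of Convex Bodies. {\em Acta Math.}, 139, 1977.
\bibitem{Fr} F. Frick, K. Hosseini, E. Myzelev, A. Narnapatti, A. Vasileuski.
Superpolynomial Lower Bounds for Vertex Numbers of Real Projective Space
Triangulations via a Topological Figiel--Lindenstrauss--Milman Theorem.
arXiv:2609.10402.
\bibitem{JL} W.B. Johnson, J. Lindenstrauss. Extensions of Lipschitz Mappings
into a Hilbert Space. {\em Contemp. Math.}, 26, 1984.
\bibitem{KS} M.D. Kvalheim, E.D. Sontag. Why Should Autoencoders Work?
arXiv:2310.02250.
\bibitem{LS} N. Linial, M. Saks. Low Diameter Graph Decompositions.
{\em Combinatorica}, 13, 1993.
\bibitem{Mat} J. Matou\v sek. On the Distortion Required for Embedding Finite
Metric Spaces into Normed Spaces. {\em Israel J. Math.}, 93, 1996.
\bibitem{Pis} G. Pisier. Remarques sur un R\'esultat non Publi\'e de B. Maurey.
{\em S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
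\bibitem{Sar} K.S. Sarkaria. A Generalized van Kampen--Flores Theorem.
{\em Proc. Amer. Math. Soc.}, 111, 1991.
\bibitem{YG} L. Yu, X.-S. Gao. A Robust Classification-autoencoder to Defend
Outliers and Adversaries. arXiv:2106.15927.
\bibitem{Zh} G. Zhang. Sharp Logarithmic-Product Bounds for List Replicability
of Sign Matrices. arXiv:2611.10408.
\end{thebibliography}

\appendix
\setcounter{section}{1}\setcounter{lemma}{0}
\section*{Appendix A. Proof of Theorem \ref{th-maurey}}

Let $B$ be the $2N\times M$ matrix formed by the rows of $A$ and $-A$, so that
$\|Ax\|_\infty=\max_u(Bx)_u$. Write $\KL$ for relative entropy. For probability
vectors with positive entries, put
$$J(q,q')=\KL(q\|q')+\KL(q'\|q)=\langle q'-q,\log q'-\log q\rangle.$$
Let $\pi\in\Delta_M$ be uniform and $h(q)=\KL(q\|\pi)\in[0,\log M]$. For
parameters $\beta,\lambda>0$, define
$$\psi(\xi)=\frac1\beta\log\Big(\frac1{2N}\sum_ue^{\beta\xi_u}\Big),\qquad
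T(p)=\arg\min_{q\in\Delta_M}\Big(\psi(B(p-q))+\frac{h(q)}\lambda\Big).$$
This is a regularized maximum entropy estimate, of the kind studied
in~\cite{DPS}.

The objective is jointly continuous and strictly convex in $q$, so $T$ is well
defined and continuous. Since $\psi$ is smooth and $t\log t$ has slope $-\infty$
at $0$, the vector $q=T(p)$ has positive entries. The first order conditions say
that, for some $y\in\Delta_{2N}$,
\begin{equation}\label{eq-foc}
q_v\propto\exp\big(\lambda(B^{\top}y)_v\big),\qquad
y_u\propto\exp\big(\beta(B(p-q))_u\big).
\end{equation}

\begin{lemma}\label{l-T}
Let $p\in\Delta_M$, and let $\hat p$ be the empirical distribution of $s$
independent samples from $p$. Then
\begin{description}
\item[1.] $\displaystyle\|A(p-T(p))\|_\infty\le
\frac{\log(2N)}\beta+\frac{h(p)-h(T(p))}\lambda$;
\item[2.] $\displaystyle\mathbb E\,\KL\big(T(p)\,\|\,T(\hat p)\big)\le
\frac{\lambda\beta}{2s}$.
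\end{description}
\end{lemma}

\begin{proof}
For property 1, compare the objective at $T(p)$ and at $p$, and use $\psi(0)=0$
and $\psi(\xi)\ge\max_u\xi_u-\log(2N)/\beta$.

For property 2, let $(q,y)$ and $(\hat q,\hat y)$ be the pairs in \eqref{eq-foc}
for $p$ and $\hat p$, and put $\xi=B(\hat p-p)$. The normalizing constants
disappear when paired with a difference of probability vectors, so
$$J(q,\hat q)=\lambda\langle\hat y-y,\,B(\hat q-q)\rangle,\qquad
J(y,\hat y)=\beta\langle\hat y-y,\,\xi-B(\hat q-q)\rangle.$$
Hence
$$\frac{J(q,\hat q)}\lambda+\frac{J(y,\hat y)}\beta=\langle\hat y-y,\xi\rangle.$$
The Gibbs variational inequality gives
$\beta\langle\hat y,\xi\rangle\le\KL(\hat y\|y)+\log\sum_uy_ue^{\beta\xi_u}$.
Since $\KL(\hat y\|y)\le J(y,\hat y)$ and $\KL(q\|\hat q)\le J(q,\hat q)$, we
obtain
$$\frac{\KL(q\|\hat q)}\lambda\le
\frac1\beta\log\sum_uy_ue^{\beta\xi_u}-\langle y,\xi\rangle.$$
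Here $y$ is not random. Each $\xi_u$ is the average of $s$ independent centered
variables with values in an interval of length $2$. So $\mathbb E\xi_u=0$, and
$\mathbb Ee^{\beta\xi_u}\le e^{\beta^2/(2s)}$ by Hoeffding's lemma. By Jensen's
inequality, the right side has expectation at most $\beta/(2s)$.
\end{proof}

The next lemma is the main step. It repeats Maurey's sampling
argument~\cite{Pis} at successive scales, much as covers are refined in bounds for
the dimension of attractors~\cite{DO}.

\begin{lemma}\label{l-net}
For every $t\ge1$, there is a set $X\subset\Delta_M$ with
$$\log|X|\le t(4\lambda\beta+2)+4\log M$$
such that every point of $T^t(\Delta_M)$ is within
$\theta=\sqrt{8\cdot2^{-t}\log M}$ of $X$ in the $L_1$ norm.
\end{lemma}

\begin{proof}
Put $\alpha_i=2^{-i}\log M$, $R_0=0$ and
$R_{i+1}=R_i+4\lambda\beta+2\alpha_i+2$. We construct finitely supported
probability measures $\Pi_i$ on $\Delta_M$ such that
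\begin{equation}\label{eq-prior}
\Pi_i\{\nu\mid\KL(T^i(p)\|\nu)\le\alpha_i\}\ge e^{-R_i}
\qquad\hbox{for all }p\in\Delta_M.
\end{equation}
Let $\Pi_0$ be the point mass at $\pi$. Given $\Pi_i$, put
$s=\lceil2\lambda\beta/\alpha_i\rceil$. Draw $\nu$ from $\Pi_i$, and then a sample
$\omega$ from $\nu^{\otimes s}$. Let $\Pi_{i+1}$ be the law of $T(\hat\omega)$,
where $\hat\omega$ is the empirical distribution of $\omega$. This measure does
not depend on $p$.

Fix $p$, and put $q=T^i(p)$ and
$G=\{\omega\mid\KL(T(q)\|T(\hat\omega))\le\alpha_i/2\}$. Since
$\lambda\beta/(2s)\le\alpha_i/4$, Lemma~\ref{l-T} and Markov's inequality give
$q^{\otimes s}(G)\ge1/2$. If $\KL(q\|\nu)\le\alpha_i$, the data processing
inequality for the indicator of $G$ gives
$$s\alpha_i\ge\KL(q^{\otimes s}\|\nu^{\otimes s})
\ge q^{\otimes s}(G)\log\frac1{\nu^{\otimes s}(G)}-\log2.$$
As $s\alpha_i\le2\lambda\beta+\alpha_i$, it follows that
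$\nu^{\otimes s}(G)\ge e^{-4\lambda\beta-2\alpha_i-2}$. Averaging over $\nu$ proves
\eqref{eq-prior} for $i+1$.

By Pinsker's inequality, the set in \eqref{eq-prior} for $i=t$ lies in the $L_1$
ball of radius $\sqrt{2\alpha_t}=\theta/2$ around $T^t(p)$. For points of
$T^t(\Delta_M)$ at mutual distances greater than $\theta$ these sets are disjoint,
so there are at most $e^{R_t}$ such points. Take for $X$ a maximal family of them,
and note that $R_t\le t(4\lambda\beta+2)+4\log M$.
\end{proof}

The following clustering lemma is classical~\cite{AP,LS}.

\begin{lemma}\label{l-cl}
Let $H\ge1$ be an integer, $X$ a metric space with $|X|\le2^H$, and $\ell>0$.
Then $X$ can be partitioned into clusters, colored with $H+1$ colors, so that each
cluster $Q$ lies within $H\ell$ of a point $c_Q\in Q$, and distinct clusters of
the same color are at distance greater than $\ell$.
\end{lemma}

\begin{proof}
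To assign one color, let $Y$ be the set of uncolored points. Pick $x\in Y$, and
let $Y_j$ consist of the points of $Y$ within $j\ell$ of $x$. The least $j\ge0$
with $|Y_{j+1}|\le2|Y_j|$ satisfies $2^j\le|Y_j|$, so $j\le H$. Make $Y_j$ a
cluster with center $x$, remove $Y_{j+1}$ from $Y$, and repeat until $Y$ is empty.
These clusters are more than $\ell$ apart, and they contain at least half of the
points that were uncolored. After $H+1$ colors no point remains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-maurey}]
Note that $L\ge1$, $\log M\le L$ and $1/\eta\le\sqrt L$. Choose an integer
$1\le t\le C\log(2L)$ with $2^{t/2}\ge2200\,t^2L^2$, and put
$$\beta=\frac{3t\log(2N)}\eta,\qquad\lambda=\frac{3\log M}\eta.$$
Add property 1 of Lemma~\ref{l-T} along $p,T(p),\dots,T^t(p)$. The entropy terms
telescope, and therefore
\begin{equation}\label{eq-move}
\|A(p-T^t(p))\|_\infty\le\frac{t\log(2N)}\beta+\frac{\log M}\lambda=\frac{2\eta}3.
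\end{equation}

Take $X$ and $\theta$ from Lemma~\ref{l-net}. Since $\lambda\beta\le9tL$, we have
$\log|X|\le42t^2L$. So $|X|\le2^H$ for an integer $1\le H\le62t^2L$, and by the
choice of $t$,
\begin{equation}\label{eq-small}
(4H+2)\theta\le250\,t^2L\sqrt{8L}\;2^{-t/2}\le\frac1{3\sqrt L}\le\frac\eta3.
\end{equation}

Apply Lemma~\ref{l-cl} to $X$ with the $L_1$ distance and $\ell=4\theta$. For
$p\in\Delta_M$, let $g(p)$ be the probability vector on the clusters with
$$g_Q(p)\propto\big(2\theta-\dist(T^t(p),Q)\big)_+.$$
The sum of the right sides is at least $\theta$, so $g$ is well defined and
continuous. Two clusters with positive weight are less than $4\theta$ apart and so
have different colors. Hence $g(p)$ is $(H+1)$-sparse. Moreover, $g_Q(p)>0$
implies $\|c_Q-T^t(p)\|_1\le(4H+2)\theta$.

Take $V,V'$ from Lemma~\ref{l-sparse} with $k=H+1$, and define
$$a(p)=Vg(p),\qquad b(y)=\sum_QV'(y)_Q\,c_Q\in\Delta_M.$$
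Then $b(a(p))=\sum_Qg_Q(p)c_Q$, which by \eqref{eq-small} is within $\eta/3$ of
$T^t(p)$ in the $L_1$ norm. Since $\|Ax\|_\infty\le\|x\|_1$, this and
\eqref{eq-move} give $\|Ab(a(p))-Ap\|_\infty\le\eta$. The number of coordinates is
$m=2(H+1)\le CL\log^2(2L)$.
\end{proof}

\end{document}
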